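# Cut Elimination and the Identity of Proofs over 2-Categories with Comma Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** White conjectured that cut elimination for 2-fibrations extends from locally posetal bases to general 2-categories. We prove this for intuitionistic logic, and for intuitionistic linear logic without exponentials, over every small 2-category with comma objects. We also determine when two proofs are equal. Cut-free derivations, modulo explicit local equations, are exactly the morphisms of the free fibration whose quantifiers satisfy Beck–Chevalley, with a parameter, for comma squares. In the linear case, when the base is locally finite and effective and the atoms form finite computable categories, existence and equality of morphisms are decidable. This solves the coherence problem for formal pointwise Kan extensions, together with tensor, hom, finite products and finite coproducts, over any finite diagram. Equality can be undecidable without linearity, and also without local finiteness.

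## 1 Introduction

### 1.1 Background

This paper concerns logics whose types and substitutions are the objects and 1-cells of a 2-category. White (2012) introduced such a logic in order to reason about actions which may fail. His base is locally posetal, his quantifier is left adjoint to substitution, and his rule for it incorporates a Beck–Chevalley condition for comma squares. In §1.1 of that paper he conjectures that cut elimination extends to 2-fibrations over general 2-categories with suitable limits.

The conjecture needs some interpretation. If the fibres are posets then parallel 2-cells act in the same way, so that what is new in a general 2-category cannot be seen. We therefore want fibres which are categories, with proofs as their morphisms. Ordinary classical logic is then unavailable: a bicartesian closed category in which always $\lnot\lnot P\cong P$ is a preorder (Joyal; see Lambek and Scott, 1986). So we work with intuitionistic logic, which we call the *cartesian* case, and with intuitionistic linear logic without exponentials, which we call the *linear* case.

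For both logics, over any small 2-category with comma objects, we show that cuts can be eliminated without changing the morphism which a proof denotes (Theorem 1 and Proposition 2). We show that two cut-free derivations denote the same morphism in every model just when they are related by the local equations of Section 4.2 (Theorem 2). Cut-free derivations thus form the free model (Theorem 3): cut gives no new proofs, and no new identifications between old ones.

There is a reason for wanting this which is independent of actions. Adjoints satisfying Beck–Chevalley for comma squares are the abstract form of pointwise Kan extensions (Street, 1974). Our equations therefore say which diagrams of canonical maps between iterated Kan extensions commute for formal reasons. In the linear case, for finite diagrams in the base, we obtain a decision procedure (Theorem 4 and Corollary 3). Neither restriction can simply be dropped (Theorem 5).

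The use of cut elimination to describe free categories goes back to Lambek (1969) and to Kelly and Mac Lane (1971). Joyal (1995) and Cockett and Seely (2001) treat free limits and colimits in a single category. Dyckhoff and Pinto (1999) describe equality of intuitionistic derivations by permutations, and Seely (1983) relates natural deduction to hyperdoctrines over a 1-category. The closest work is that of Licata and Shulman (2016) and Licata, Shulman and Riley (2017), who have a 2-dimensional base, and of Clarke, Scherer and Zeilberger (2025), who construct the free bifibration on a functor from cut-free derivations. These three constructions do not impose Beck–Chevalley conditions.

Our proof of completeness is a form of normalisation by evaluation (Berger and Schwichtenberg, 1991). It builds a model from structures closed under the left rules, an idea found in various forms in Okada (1999), Altenkirch et al. (2001) and Abel and Sattler (2019). We also use Kock's (1971) observation that commuting operations give closed categories of algebras, and Fox's (1976) description of products by copying and discarding. The additional work here comes from left rules which change the base object, and from witnesses which vary along 2-cells.

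### 1.2 Situations and Evidence

The following picture may be helpful. An object of the base is a situation, with a category of possible worlds and refinements between them. An action is a functor, and a 2-cell is a way of refining the outcome of one action to that of another. A proposition assigns to each world a set of pieces of evidence, which can be carried along refinements.

Regression along an action $g$ is then precomposition, and progression $\coprod_g$ is left Kan extension. Evidence for $\coprod_gP$ at a world $b$ consists of a world $c$, evidence for $P$ at $c$, and a refinement $gc\to b$. Two such triples count as the same when a refinement of $c$ carries one to the other.

Implication, as in Kripke's semantics, looks at all refinements of the present world. It is therefore not preserved by substitution, and its rule will involve a comma object just as the quantifier rules do.

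## 2 2-Categories and Comma Objects

### 2.1 Outline

We first fix the structure of the base, and show how to add it to a 2-category which lacks it. Section 3 defines the models, Section 4 the calculus, and Section 5 compares the two. The linear and cartesian cases are treated together.

#### 2.1.1 Notation

All 2-categories and 2-functors are strict, and $\mathcal K^{op}$ reverses only the 1-cells. Juxtaposition denotes composition of 1-cells and whiskering. We write $\circ$ for vertical composition and for composition in the fibres. In an expression such as $m\circ(1,n)$, the symbol $1$ stands for identities on the untouched inputs. Permutations of lists are suppressed.

### 2.2 Comma Objects

**Definition 1.** A *comma object* of $g:C\to B$ and $f:X\to B$ is an object $g{\downarrow}f$, with projections $c$ to $C$ and $p$ to $X$ and a 2-cell $\lambda:gc\Rightarrow fp$, inducing isomorphisms of categories
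$$\mathcal K(Y,g{\downarrow}f)\;\cong\;\mathcal K(Y,g){\downarrow}\mathcal K(Y,f).$$

So a 1-cell into $g{\downarrow}f$ is a triple $\langle\tau,u,\alpha\rangle$ with $\alpha:g\tau\Rightarrow fu$, and a 2-cell between triples is a compatible pair of 2-cells. We use the same letters for $f{\downarrow}g$. Its projections are again $c$ to $C$ and $p$ to $X$, but now $\lambda:fp\Rightarrow gc$, and in $\langle\tau,u,\alpha\rangle$ we have $\alpha:fu\Rightarrow g\tau$.

From now on $\mathcal K$ is a small 2-category with chosen comma objects. A 1-cell $u:Y\to X$ induces
$$u'=\langle c,up,\lambda\rangle:\quad g{\downarrow}fu\to g{\downarrow}f,\qquad fu{\downarrow}g\to f{\downarrow}g,$$
and in both cases this exhibits a pullback of $p$ along $u$. A 2-cell $\gamma:f\Rightarrow f'$ induces
$$\hat\gamma=\langle c,p,\gamma p\circ\lambda\rangle:g{\downarrow}f\to g{\downarrow}f',\qquad \check\gamma=\langle c,p,\lambda\circ\gamma p\rangle:f'{\downarrow}g\to f{\downarrow}g .$$

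**Lemma 1.** Let $\theta:u\Rightarrow v:Y\to X$ and $\gamma=f\theta$. There are 2-cells $u'\Rightarrow v'\hat\gamma$ and $u'\check\gamma\Rightarrow v'$ whose $c$-components are identities and whose $p$-components are $\theta p$.

*Proof.* In the first case the triples are $\langle c,up,\lambda\rangle$ and $\langle c,vp,f\theta p\circ\lambda\rangle$. In the second they are $\langle c,up,\lambda\circ f\theta p\rangle$ and $\langle c,vp,\lambda\rangle$. The pair $(1,\theta p)$ is compatible in both. ∎

### 2.3 Adding Comma Objects

**Definition 2.** $\mathcal K$ is *effectively locally finite* if its hom-categories are finite and if they, their composition and the comma objects can be computed from codes for the objects.

For a small 2-category $\mathcal J$, let $\mathcal J^\sharp$ be the full sub-2-category of $[\mathcal J,\mathbf{Cat}]^{op}$ obtained from the representables by repeatedly forming comma objects.

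**Lemma 2.** $\mathcal J$ is a full sub-2-category of $\mathcal J^\sharp$. Every 2-functor $M$ from $\mathcal J$ to a 2-category with comma objects extends to a comma-preserving 2-functor $M^\sharp$ on $\mathcal J^\sharp$. If $\mathcal J$ is finite, then $\mathcal J^\sharp$ is effectively locally finite.

*Proof.* The first claim is the Yoneda lemma. For the second, let $M^\sharp W$ be the limit of $M$ weighted by $W$. This exists when $W$ is representable, and weighted limits turn colimits of weights into limits (Kelly, 1982, Ch. 3).

For the third, comma objects in $\mathcal J^\sharp$ are pointwise cocomma objects in $\mathbf{Cat}$. The cocomma of $F:A\to A_0$ and $G:A\to A_1$ is the disjoint union of $A_0$ and $A_1$, with further morphisms $\int^a A_0(x,Fa)\times A_1(Ga,y)$ from $x$ to $y$. So the objects of $\mathcal J^\sharp$ are computable finite diagrams of finite categories, and the cells between them can be listed. ∎

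## 3 Fibrations over 2-Categories

### 3.1 Sums and Products

We describe fibrations in indexed form; for the correspondence with 2-fibrations see Hermida (1999) and Buckley (2014). White's variance on 2-cells is opposite to ours, and is obtained by reversing the 2-cells of the base.

**Definition 3.** A *fibration* is a 2-functor $D$ from $\mathcal K^{op}$ to symmetric multicategories or, in the cartesian case, to cartesian multicategories (those with contraction and weakening).

We write $D_X(\Gamma;Q)$ for the morphisms over $X$ from a list $\Gamma$ to an object $Q$. A 2-cell $\theta:u\Rightarrow v$ gives morphisms $\theta^*P:u^*P\to v^*P$, and for $m\in D_X(\Gamma;Q)$ we have
$$\theta^*Q\circ u^*m=v^*m\circ\theta^*\Gamma.\tag{1}$$

It saves many cases to group the connectives into two, by polarity, as in Andreoli (1992).

**Definition 4.** Let $g_i:C_i\to B$ be a finite family of 1-cells, and let $\Delta_i$ be a list of objects, and $Q_i$ an object, over $C_i$.

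A *sum* of $(g_i;\Delta_i)_i$ is an object $P$ over $B$ with morphisms $\iota_i:\Delta_i\to g_i^*P$ such that, for all $f:X\to B$, $\Gamma$ and $Q$, the following map is bijective:
$$D_X(\Gamma,f^*P;Q)\to\prod_iD_{g_i\downarrow f}(p^*\Gamma,c^*\Delta_i;p^*Q),\qquad m\mapsto \big(p^*m\circ(1,\lambda^*P\circ c^*\iota_i)\big)_i.\tag{2}$$

A *product* of $(g_i;\Delta_i;Q_i)_i$ is an object $P$ over $B$ with morphisms $\varepsilon_i:g_i^*P,\Delta_i\to Q_i$ such that, for all $f:X\to B$ and $\Gamma$, the following map is bijective:
$$D_X(\Gamma;f^*P)\to\prod_iD_{f\downarrow g_i}(p^*\Gamma,c^*\Delta_i;c^*Q_i),\qquad m\mapsto \big(c^*\varepsilon_i\circ(\lambda^*P\circ p^*m,1)\big)_i.\tag{3}$$

A *doctrine* is a fibration with chosen sums and products of all finite families.

**Lemma 3.** In any fibration, for $f:X\to B$, these maps are bijective:

(a) $D_X(\Gamma,f^*\Delta;Q)\to D_{1\downarrow f}(p^*\Gamma,c^*\Delta;p^*Q)$, given by $m\mapsto p^*m\circ(1,\lambda^*\Delta)$;

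(b) $D_X(\Gamma;f^*Q)\to D_{f\downarrow 1}(p^*\Gamma;c^*Q)$, given by $m\mapsto\lambda^*Q\circ p^*m$.

*Proof.* Reindexing along $s=\langle f,1,1\rangle$ is a left inverse. There is a 2-cell $1\Rightarrow sp$ in case (a), and $sp\Rightarrow1$ in case (b), with components $(\lambda,1)$. Equation (1) for this 2-cell says that $s^*$ is also a right inverse. ∎

**Corollary 1.** If $P$ is the sum of the one-member family $(g;\Delta)$, then $k\mapsto g^*k\circ\iota$ is a bijection $D_B(P;Q)\to D_C(\Delta;g^*Q)$. If $P$ is the product of $(g;\Delta;Q)$, then $k\mapsto\varepsilon\circ(g^*k,1)$ is a bijection $D_B(\Gamma;P)\to D_C(g^*\Gamma,\Delta;Q)$.

*Proof.* Take $f=1_B$, and in (2) take $\Gamma$ empty. By (1), the maps (2) and (3) are the stated maps followed by the bijections (b) and (a), respectively, for $g$. ∎

### 3.2 Frobenius and Beck–Chevalley

We now check that doctrines are the expected structures.

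**Proposition 1.** A fibration has all sums and products if and only if:

1. its fibres are symmetric monoidal closed categories with finite products and coproducts;
2. each $g^*$ is strong monoidal and has adjoints $\coprod_g\dashv g^*\dashv\prod_g$;
3. for each comma object $g{\downarrow}f$, the canonical map $\coprod_p(p^*R\otimes c^*P)\to R\otimes f^*\coprod_gP$ is invertible.

In the cartesian case $\otimes$ is the product. Condition 3 is Beck–Chevalley when $R$ is the unit, and the parameter $R$ supplies the Frobenius law that we need.

*Proof.* Suppose that sums and products exist. When every $g_i$ is an identity, Lemma 3(a) turns (2) into
$$D_X(\Gamma,f^*P;Q)\cong\prod_iD_X(\Gamma,f^*\Delta_i;Q).$$
This gives tensors and coproducts, preserved by reindexing. When $f$ is an identity as well, the same lemma turns (3) into the universal property of homs and finite products. Corollary 1 gives the adjoints. Then (2), for the family $(g;P)$ and $\Gamma=R$, is condition 3.

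Conversely, take the coproduct of the objects $\coprod_{g_i}(\bigotimes\Delta_i)$, and the product of the objects $\prod_{g_i}(\bigotimes\Delta_i\multimap Q_i)$. Reindexing preserves products and coproducts, and $\otimes$ preserves coproducts, so it is enough to treat one-member families. Condition 3 gives (2). Applied to $f{\downarrow}g$, it gives
$$\mathrm{Hom}\big(R,f^*\textstyle\prod_g(T\multimap Q)\big)\cong\mathrm{Hom}\big(T\otimes g^*\coprod_fR,\,Q\big)\cong\mathrm{Hom}(p^*R\otimes c^*T,\,c^*Q),$$
which is (3). ∎

**Example 1.** Let $\mathcal V$ be a complete and cocomplete symmetric monoidal closed category. Then $A\mapsto\mathcal V^A$ is a linear doctrine over $\mathbf{Cat}$, regarded as small in a larger universe. Indeed, both sides of condition 3 are computed at $x$ as the colimit of $R(x)\otimes P$ over $g{\downarrow}f(x)$. Taking $\mathcal V=\mathbf{Set}$ gives the cartesian doctrine of Section 1.2.

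**Example 2.** In a 1-category, comma objects are pullbacks. Cartesian doctrines over a category with finite limits are hyperdoctrines which satisfy Beck–Chevalley for all pullbacks.

## 4 The Sequent Calculus

We fix a 2-functor $S:\mathcal K^{op}\to\mathbf{Cat}$ of *atoms*. A single predicate symbol of type $B$ corresponds to $S=\mathcal K(-,B)$.

**Definition 5.** *Formulae* and *compounds* are defined together. A compound over $B$ is an expression $\coprod_i(g_i;\Delta_i)$ or $\prod_i(g_i;\Delta_i;Q_i)$, where the data are as in Definition 4 but consist of formulae. A formula over $X$ is either an object of $S(X)$ or a pair $f^*\varphi$, where $f:X\to B$ and $\varphi$ is a compound over $B$.

We put $u^*(f^*\varphi)=(fu)^*\varphi$, and identify $\varphi$ with $1^*\varphi$. Atoms have *size* 1. The size of $f^*\varphi$ is one more than the sum of the sizes of the formulae listed in $\varphi$.

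**Definition 6.** A *coercion* is a morphism of some $S(X)$, or a 2-cell $f\Rightarrow f'$ regarded as a morphism $f^*\varphi\to f'^*\varphi$. A *context* is a finite list of formulae over one object. A *renaming* $\rho:\Gamma\to\Gamma'$ is a function $r$ from the positions of $\Gamma'$ to those of $\Gamma$, with coercions $\Gamma_{r(k)}\to\Gamma'_k$. In the linear case $r$ must be bijective.

Formulae with coercions, and contexts with renamings, form 2-functors $\mathcal K^{op}\to\mathbf{Cat}$. So $\theta^*Q$ is a coercion and $\theta^*\Gamma$ is a renaming. Renamings do the work of all the structural rules.

### 4.1 The Rules

If $\Delta=P_1,\dots,P_n$, then $t:\Xi\vdash\Delta$ abbreviates $n$ premises $t_k:\Xi_k\vdash P_k$, where $\Xi=\Xi_1,\dots,\Xi_n$. There are five rules, each with its conclusion over $X$. For $e:a\to a'$ in $S(X)$ we have the axiom
$$\mathsf{ax}(e):a\vdash a'.$$
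For $\varphi=\coprod_i(g_i;\Delta_i)$ we have
$$\frac{s_i:\ p^*\Gamma,c^*\Delta_i\vdash p^*Q\ \text{ over }g_i{\downarrow}f,\text{ for all }i}{\mathsf{case}_f(s_i):\ \Gamma,f^*\varphi\vdash Q}
\qquad
\frac{t:\Xi\vdash\tau^*\Delta_i\qquad\alpha:g_i\tau\Rightarrow f}{\mathsf{in}_{\tau,\alpha}(t):\ \Xi\vdash f^*\varphi}$$
and for $\varphi=\prod_i(g_i;\Delta_i;Q_i)$ we have
$$\frac{t:\Xi\vdash\tau^*\Delta_i\qquad s:\Gamma,\tau^*Q_i\vdash Q\qquad\alpha:f\Rightarrow g_i\tau}{\mathsf{app}_{\tau,\alpha,t}(s):\ \Gamma,f^*\varphi,\Xi\vdash Q}
\qquad
\frac{s_i:\ p^*\Gamma,c^*\Delta_i\vdash c^*Q_i\ \text{ over }f{\downarrow}g_i,\text{ for all }i}{\mathsf{lam}(s_i):\ \Gamma\vdash f^*\varphi}$$
In $\mathsf{in}$ and $\mathsf{app}$ we regard the index $i$ as part of the witness $\tau:X\to C_i$.

A *derivation* is a tree of these rules, each followed by a renaming; a renaming $\rho:\Gamma\to\Gamma'$ takes $\Gamma'\vdash Q$ to $\Gamma\vdash Q$. There is no cut rule. Renamings do not count towards the height.

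Three operations on derivations preserve height.

- $\pi\cdot\rho$ composes $\rho$ with the last renaming of $\pi$.
- $u^*\pi$ reindexes everything in $\pi$ along $u$, using $u'$ for premises over a comma object.
- $e\cdot\pi$ applies a coercion $e$ to the conclusion. It passes, reindexed where necessary, to the premises $s_i$ of $\mathsf{case}$ and $s$ of $\mathsf{app}$. It is composed with the morphism in $\mathsf{ax}$, or with $\alpha$ in $\mathsf{in}$. Finally, $\gamma\cdot\mathsf{lam}(s_i)=\mathsf{lam}(\check\gamma^*s_i)$.

By induction on $\pi$ these operations are functorial, and
$$(e\cdot\pi)\cdot\rho=e\cdot(\pi\cdot\rho),\qquad u^*(e\cdot\pi\cdot\rho)=u^*e\cdot u^*\pi\cdot u^*\rho.$$

### 4.2 The Equations

The two left rules have a common form. A *left step* $\ell$ over $X$ consumes a context $\Theta$, and has finitely many *branches*, each consisting of a 1-cell $p_j:X_j\to X$ and a context $\Theta_j$ over $X_j$. From $s_j:p_j^*\Gamma,\Theta_j\vdash p_j^*Q$ it produces $\ell(s_j):\Gamma,\Theta\vdash Q$. The left steps are:

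- $\mathsf{case}_f$, which consumes $f^*\varphi$ and has branches $(p:g_i{\downarrow}f\to X,\ c^*\Delta_i)$;
- $\mathsf{app}_{\tau,\alpha,t}$, which consumes $f^*\varphi,\Xi$ and has the single branch $(1_X,\tau^*Q_i)$.

Left steps can be reindexed along $u:Y\to X$. The branches of $u^*\ell$ are pullbacks of those of $\ell$, and we write $u_j:Y_j\to X_j$ for the induced maps.

**Definition 7.** The relation $\approx$ is the least equivalence relation on derivations which is compatible with the rules and with renaming and which contains the following. Here $\gamma:f\Rightarrow f'$ and $\beta:\tau\Rightarrow\tau'$, and a renaming of $\Xi$ is a list of renamings of the $\Xi_k$.

*Left equations.*
$$\begin{aligned}
&\text{(L1)}&\ell(s_j)\cdot(\rho,1)&\approx\ell\big(s_j\cdot(p_j^*\rho,1)\big)\\
&\text{(L2)}&\mathsf{case}_{f'}(s_i)\cdot(1,\gamma)&\approx\mathsf{case}_f(\hat\gamma^*s_i)\\
&&\mathsf{app}_{\tau,\alpha,t}(s)\cdot(1,\gamma,\rho)&\approx\mathsf{app}_{\tau,\,\alpha\circ\gamma,\,t\cdot\rho}(s)\\
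&\text{(L3)}&\mathsf{app}_{\tau,\alpha,t}\big(s\cdot(1,\beta^*Q_i)\big)&\approx\mathsf{app}_{\tau',\,g_i\beta\circ\alpha,\,\beta^*\Delta_i\cdot t}(s)\\
&\text{(L4)}&\ell\big((p_j^*\ell')(s_{jk})_k\big)_j&\approx\ell'\big((p_k'^*\ell)(s_{jk})_j\big)_k\\
&\text{(L5)}&\mathsf{app}_{\tau,\alpha,(\ell(t_j),t')}(s)&\approx\ell\big(\mathsf{app}_{\tau p_j,\,\alpha p_j,\,(t_j,p_j^*t')}(p_j^*s)\big)
\end{aligned}$$

*Further left equations, in the cartesian case only.*
$$\begin{aligned}
&\text{(L6)}&\ell\big((p_j^*s)\cdot w_j\big)&\approx s\cdot w\\
&\text{(L7)}&\ell\big((p_j^*\ell)(s_{jk})_k\big)_j\cdot(1,\delta)&\approx\ell\big((d_j^*s_{jj})\cdot(1,\delta_j)\big)
\end{aligned}$$
The renamings $w,w_j$ discard $\Theta,\Theta_j$, and $\delta,\delta_j$ duplicate them. The 1-cell $d_j:X_j\to X_j\times_XX_j$ is the diagonal.

*Right equations.*
$$\begin{aligned}
&\text{(R1)}&\mathsf{ax}(e)\cdot e'&\approx\mathsf{ax}(e\circ e')\\
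&&\mathsf{in}_{\tau,\alpha}(t)\cdot\rho&\approx\mathsf{in}_{\tau,\alpha}(t\cdot\rho)\\
&&\mathsf{lam}(s_i)\cdot\rho&\approx\mathsf{lam}\big(s_i\cdot(p^*\rho,1)\big)\\
&\text{(R2)}&\mathsf{in}_{\tau,\,\alpha\circ g_i\beta}(t)&\approx\mathsf{in}_{\tau',\alpha}(\beta^*\Delta_i\cdot t)\\
&\text{(R3)}&\mathsf{in}_{\tau,\alpha}(\ell(t_j),t')&\approx\ell\big(\mathsf{in}_{\tau p_j,\,\alpha p_j}(t_j,p_j^*t')\big)\\
&\text{(R4)}&\mathsf{lam}\big((p^*\ell)(s_{ij})_j\big)_i&\approx\ell\big(\mathsf{lam}(s_{ij})_i\big)_j
\end{aligned}$$

In (L5) and (R3), $\ell(t_j)$ is any one member of the list of premises, and $t'$ lists the others. In (L4) the two steps consume disjoint parts of the context. In (L4) and (R4) the innermost premises lie over a pullback, which the two sides construct as iterated comma objects in different orders. We identify these by reindexing along the canonical isomorphism.

**Lemma 4.** The three operations of Section 4.1 respect $\approx$.

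*Proof.* For renaming this holds by definition. The operation $u^*$ sends each instance of an equation to another instance, and acts on premises by reindexing. The operation $e\cdot-$ also sends instances to instances, and acts on premises by coercion or by reindexing. ∎

The analogue of (1) does not have to be postulated.

**Lemma 5.** If $\pi:\Gamma\vdash Q$ and $\theta:u\Rightarrow v$, then $\theta^*Q\cdot u^*\pi\approx v^*\pi\cdot\theta^*\Gamma$.

*Proof.* We use induction on $\pi$. Since $\theta^*$ is natural with respect to renamings, we may ignore the last renaming. For an axiom, use naturality in $S$ and (R1).

For $\mathsf{in}_{\tau,\alpha}(t)$, the interchange law gives $f\theta\circ\alpha u=\alpha v\circ g_i\tau\theta$. By (R2) with $\beta=\tau\theta$, the left side is equivalent to $\mathsf{in}_{\tau v,\alpha v}((\tau\theta)^*\Delta_i\cdot u^*t)$. The hypothesis for $t$ and (R1) give the right side.

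For $\mathsf{app}_{\tau,\alpha,t}(s)$, apply the hypothesis for $s$, then (L3) with $\beta=\tau\theta$, then the hypothesis for $t$. Since $g_i\tau\theta\circ\alpha u=\alpha v\circ f\theta$, equations (L1) and (L2) give the right side.

For the other two rules put $\gamma=f\theta$, and apply the hypothesis to the 2-cells of Lemma 1. The left sides become, respectively,
$$\mathsf{case}_{fu}\big(\hat\gamma^*v'^*s_i\cdot(p^*\theta^*\Gamma,1)\big),\qquad\mathsf{lam}\big(v'^*s_i\cdot(p^*\theta^*\Gamma,1)\big).$$
Now use (L1) and (L2) for the first, and (R1) for the second. ∎

### 4.3 Cut Elimination

Identity derivations are defined by induction on size. They are $\mathsf{ax}(1)$ for an atom, $\mathsf{case}_f(\mathsf{in}_{c,\lambda}(\mathrm{id}))$ for a sum, and $\mathsf{lam}(\mathsf{app}_{c,\lambda,\mathrm{id}}(\mathrm{id}))$ for a product.

**Theorem 1.** Let $\sigma:A_1,\dots,A_n\vdash Q$ be a derivation, and let $\pi$ assign derivations $\pi_k:\Gamma_k\vdash A_k$ to some of the positions $k$. One can construct a derivation $\sigma[\pi]$ of the sequent in which those $A_k$ are replaced by the $\Gamma_k$.

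*Proof.* The outer induction is on the *rank*, which is the largest size of an $A_k$ to which a derivation is assigned. Call a derivation *ready* if its last rule is not a left rule. Reindexing and coercion preserve readiness.

Suppose first that all the $\pi_k$ are ready. We use an inner induction on the height of $\sigma$.

We begin by moving the last renaming of $\sigma$ below the cut. If it consists of a function $r$ and coercions $e_k$, assign $e_k\cdot\pi_{r(k)}$ to position $k$ above it, whenever $\pi_{r(k)}$ is given. At the end of the construction we apply the renaming which permutes, copies or discards the $\Gamma_k$ according to $r$, and which acts as before on the unassigned positions. The rank does not increase. The last renamings of the $\pi_k$ can be postponed in the same way. There remain four cases, in which $\pi'$ denotes the appropriate part of $\pi$.

1. If $\sigma=\mathsf{ax}(e)$, take $e\cdot\pi_1$, or $\sigma$ itself if nothing is assigned.

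2. Suppose that $\sigma$ ends in a right rule, or in a left rule whose principal formula is unassigned. Substitute into the premises by the inner hypothesis, reindexing $\pi$ along $p$ where necessary, and apply the rule again.

3. Suppose that $\sigma=\mathsf{case}_f(s_i)$, and that its principal formula is assigned $\mathsf{in}_{\tau,\alpha}(t)$. Take
$$\big(\langle\tau,1,\alpha\rangle^*s_i\big)[\pi'][t].$$
The first substitution exists by the inner hypothesis, and the second by the outer.

4. Suppose that $\sigma=\mathsf{app}_{\tau,\alpha,t}(s)$, and that its principal formula is assigned $\mathsf{lam}(s_i)$. Take
$$s[\pi']\Big[\big(\langle\tau,1,\alpha\rangle^*s_i\big)\big[t[\pi']\big]\Big].$$
The substitutions of $\pi'$ exist by the inner hypothesis, and the other two by the outer.

For general $\pi$ we use induction on the sum of the heights of the $\pi_k$. If some $\pi_k$ is not ready, then it is $\ell(s_j)$, followed by a renaming which we postpone. Take $\ell\big((p_j^*\sigma)[s_j,p_j^*\pi']\big)$. ∎

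We have not yet shown that this construction respects $\approx$, or that it is associative. Both facts will come from the semantics.

## 5 Semantics

### 5.1 Definitions

**Definition 8.** A *valuation* in a doctrine $D$ is a 2-natural transformation from $S$ to the unary part of $D$.

Given a valuation, we interpret compounds by the chosen sums and products, and put $[\![f^*\varphi]\!]=f^*[\![\varphi]\!]$. Coercions are interpreted by the valuation and by the action of 2-cells. Renamings are interpreted by these together with the structural operations.

The rules $\mathsf{case}$ and $\mathsf{lam}$ are interpreted by the inverses of (2) and (3). Writing $P=[\![\varphi]\!]$, and using the same names for the operations in $D$, the other two are
$$\mathsf{in}_{\tau,\alpha}(t)=\alpha^*P\circ\tau^*\iota_i\circ t,\qquad\mathsf{app}_{\tau,\alpha,t}(s)=s\circ\big(1,\tau^*\varepsilon_i\circ(\alpha^*P,t)\big).$$

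### 5.2 Soundness

**Proposition 2.** Interpretation commutes with the three operations of Section 4.1, and equivalent derivations have the same value. Moreover $[\![\mathrm{id}]\!]=1$ and $[\![\sigma[\pi]]\!]=[\![\sigma]\!]\circ[\![\pi]\!]$.

*Proof.* Reindex the defining equations of $\mathsf{case}$ and $\mathsf{lam}$ along $u'$, $\hat\gamma$ and $\check\gamma$, and use the injectivity of (2) and (3). This shows that both operations commute with $u^*$, that the first equation of (L2) holds, and that $\gamma^*P\circ\mathsf{lam}(s_i)=\mathsf{lam}(\check\gamma^*s_i)$. Reindexing along $\langle\tau,1,\alpha\rangle$ gives
$$\begin{aligned}\mathsf{case}_f(s_i)\circ(1,\alpha^*P\circ\tau^*\iota_i)&=\langle\tau,1,\alpha\rangle^*s_i,\\ \tau^*\varepsilon_i\circ(\alpha^*P\circ\mathsf{lam}(s_i),1)&=\langle\tau,1,\alpha\rangle^*s_i.\end{aligned}\tag{4}$$
We also have
$$m\circ(1,\ell(s_j))=\ell\big(p_j^*m\circ(1,s_j)\big),\tag{5}$$
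$$\ell(s_j)\circ(n,1)=\ell\big(s_j\circ(p_j^*n,1)\big),\qquad\mathsf{lam}(s_i)\circ n=\mathsf{lam}\big(s_i\circ(p^*n,1)\big).\tag{6}$$
For $\mathsf{app}$ these are associativity. For $\mathsf{case}$ and $\mathsf{lam}$, the two sides have the same image under (2) or (3). The claim about the three operations follows by induction.

Now (L1), (R1) and the rest of (L2) follow from (6) and associativity. Equations (L3) and (R2) are (1) for $\varepsilon_i$ and $\iota_i$, while (L5) and (R3) are instances of (5). For (R4), apply (3) to both sides and use (5). Equation (L4) is an instance of (6) if $\ell'$ is an $\mathsf{app}$; otherwise apply (2) for $\ell'$ and use (6).

For $\mathsf{app}$, equations (L6) and (L7) say that discarding and copying are natural. For $\mathsf{case}$, apply (2) and use the same naturality. In (L7) this composes both copies of the principal formula with $\lambda^*P\circ c^*\iota_j$. The first composite selects the $j$th outer branch, and by (4) the second selects $d_j^*s_{jj}$.

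By induction on size, an identity derivation has the same image under (2) or (3) as the identity morphism.

Finally consider the construction in Theorem 1. Moving renamings, and case 1, preserve the composite by the multicategory laws. Case 2 preserves it by (6) and associativity, cases 3 and 4 by (4), and the last step by (5). ∎

### 5.3 Completeness

**Theorem 2.** There is a doctrine $\mathcal A$, with a valuation, in which two derivations of a sequent have the same value only if they are equivalent. Hence $\pi\approx\pi'$ if and only if $[\![\pi]\!]=[\![\pi']\!]$ for every doctrine and every valuation.

We cannot take the term model, since we do not yet know that it is a multicategory. Instead we build $\mathcal A$ from sets on which the left steps act. Its composition will be composition of functions.

#### 5.3.1 Algebras for the Left Rules

From now on the side premises $t$ of a left step are taken up to $\approx$.

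**Definition 9.** An *algebra* $U$ over $B$ has a set $U(\Gamma;b)$ for each $b:X\to B$ and each context $\Gamma$ over $X$, with the following structure.

1. There are functorial operations $s\cdot\rho$ for renamings, $\beta\cdot s$ for $\beta:b\Rightarrow b'$, and $u^*:U(\Gamma;b)\to U(u^*\Gamma;bu)$. They satisfy $(\beta\cdot s)\cdot\rho=\beta\cdot(s\cdot\rho)$ and $u^*(\beta\cdot s\cdot\rho)=\beta u\cdot u^*s\cdot u^*\rho$.

2. For $\theta:u\Rightarrow v$ and $s\in U(\Gamma;b)$,
$$b\theta\cdot u^*s=v^*s\cdot\theta^*\Gamma.\tag{7}$$

3. Each left step acts by maps $\ell:\prod_jU(p_j^*\Gamma,\Theta_j;bp_j)\to U(\Gamma,\Theta;b)$. These satisfy the left equations of Definition 7, and
$$u^*\ell(s_j)=(u^*\ell)(u_j^*s_j),\qquad\beta\cdot\ell(s_j)=\ell(\beta p_j\cdot s_j).$$

A *homomorphism* $h:U_1,\dots,U_n\to V$ is a family of functions
$$h_b:\prod_kU_k(\Gamma_k;b)\to V(\Gamma_1,\dots,\Gamma_n;b).$$
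It must commute with $u^*$ and $\beta\cdot-$, applied to all the arguments together. It must also commute, in each argument separately, with renamings and with left steps. The last condition means that $h(\ell(s_j),s')=\ell(h(s_j,p_j^*s'))$.

**Example 3.** For a formula $Q$ over $B$, let $N_Q(\Gamma;b)$ be the set of derivations of $\Gamma\vdash b^*Q$ modulo $\approx$. This is an algebra by Lemmas 4 and 5.

**Lemma 6.** Algebras and homomorphisms form a fibration $\mathcal A$.

*Proof.* Homomorphisms are closed under composition and under permutation of arguments. Put $(f^*U)(\Gamma;b)=U(\Gamma;fb)$ and $(f^*h)_b=h_{fb}$, and let $\gamma^*U$ act at $b$ by $\gamma b$. The interchange law and Definition 9 make $\gamma^*U$ a homomorphism. Equation (1) holds because homomorphisms commute with 2-cells.

In the cartesian case, define the contraction of $h$ by $s\mapsto h(s,s)\cdot\delta$, and its weakening by $(s,s')\mapsto h(s)\cdot w$. Here $\delta$ copies the context of $s$, $w$ discards that of $s'$, and other arguments are suppressed. By (L1), both commute with left steps in the unaffected arguments. The weakening commutes with left steps in $s'$ by (L6). For the contraction, we have
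$$h(\ell(s_j),\ell(s_k))=\ell\big((p_j^*\ell)(h(s_j,s_k))_k\big)_j,$$
where on the right $s_j$ and $s_k$ are reindexed to $X_j\times_XX_k$. After we apply $\delta$, equations (L1) and (L7) turn this into $\ell(h(s_j,s_j)\cdot\delta)$, as required.

The laws of a cartesian multicategory hold because concatenation is a product of contexts, and homomorphisms commute with renamings. ∎

**Lemma 7.** $\mathcal A$ has products.

*Proof.* Consider a family $(g_i;\vec U_i;V_i)$. For $f:X\to B$, let an element $h$ of $R(\Gamma;f)$ be a family of functions
$$h_{u,\tau,\alpha}:\prod_kU_{ik}(\Xi_k;\tau)\to V_i(u^*\Gamma,\Xi;\tau),$$
indexed by $i$, $u:Y\to X$, $\tau:Y\to C_i$ and $\alpha:fu\Rightarrow g_i\tau$. We require it to commute with reindexing along 1-cells into $Y$, and with renamings and left steps in each argument. For $\beta:\tau\Rightarrow\tau'$ we also require
$$\beta\cdot h_{u,\tau,\alpha}(s)=h_{u,\tau',g_i\beta\circ\alpha}(\beta\cdot s).\tag{8}$$
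Define
$$\begin{aligned}
(v^*h)_{u,\tau,\alpha}&=h_{vu,\tau,\alpha},\\
(\gamma\cdot h)_{u,\tau,\alpha}&=h_{u,\tau,\alpha\circ\gamma u},\\
(h\cdot\rho)_{u,\tau,\alpha}(s)&=h_{u,\tau,\alpha}(s)\cdot(u^*\rho,1),\\
\ell(h^j)_{u,\tau,\alpha}(s)&=(u^*\ell)\big(h^j_{u_j,\tau p_j,\alpha p_j}(p_j^*s)\big),
\end{aligned}$$
where in the last line the $p_j$ are the branches of $u^*\ell$.

The family $\ell(h^j)$ commutes with renamings in $s$ by (L1), and with left steps in $s$ by (L4). It commutes with reindexing, and satisfies (8), because left steps in $V_i$ commute with reindexing and with 2-cells. The family $h\cdot\rho$ commutes with left steps by (L1), and the other requirements are inherited directly from $h$. So the operations are well defined. Each equation in parts 1 and 3 of Definition 9, evaluated at $(u,\tau,\alpha)$ and $s$, is an instance of the same equation in $V_i$.

It remains to prove (7). For $\theta:u\Rightarrow v:Y\to X$ and $\alpha:fv\Rightarrow g_i\tau$, this amounts to
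$$h_{u,\tau,\alpha\circ f\theta}(s)=h_{v,\tau,\alpha}(s)\cdot(\theta^*\Gamma,1).\tag{9}$$
Form $1_X{\downarrow}v$, with projections $c$ to $X$ and $p$ to $Y$, and put
$$z=h_{c,\,\tau p,\,\alpha p\circ f\lambda}(p^*s)\in V_i(c^*\Gamma,p^*\Xi;\tau p).$$
There is a 2-cell $(\theta,1):\langle u,1,\theta\rangle\Rightarrow\langle v,1,1\rangle$. Equation (7) in $V_i$, for $z$ and this 2-cell, is (9). So $R$ is an algebra.

Put $\varepsilon_i(h,s)=h_{1,\tau,1}(s)$ for $h\in R(\Gamma;g_i\tau)$. This is a homomorphism by (8) and the definitions. The map (3) sends $k:\vec W\to f^*R$ to the homomorphisms $k^i$ given by
$$k^i_{\langle\tau,b,\alpha\rangle}(y,s)=k_b(y)_{1,\tau,\alpha}(s).$$
Conversely, given homomorphisms $k^i$, put
$$k_b(y)_{u,\tau,\alpha}(s)=k^i_{\langle\tau,bu,\alpha\rangle}(u^*y,s).$$
Commutation of $k^i$ with 2-cells of the form $(\beta,1)$ gives (8), and commutation with those of the form $(1,\gamma u)$ shows that $k$ commutes with 2-cells. The remaining conditions on $k^i$ in the arguments $s$ put $k_b(y)$ in $R$, and those in the arguments $y$ make $k$ a homomorphism. Since homomorphisms commute with reindexing, the two constructions are inverse. ∎

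**Lemma 8.** $\mathcal A$ has sums.

*Proof.* Algebras over $B$ are the models of a many-sorted equational theory. So, given $(g_i;\vec U_i)_i$, there is an algebra $P$ presented by generators $\iota_i(s)$ and by the relations which say that each $\iota_i:\vec U_i\to g_i^*P$ is a homomorphism. For every algebra $R$ over $B$, the map $k\mapsto(g_i^*k\circ\iota_i)_i$ is then a bijection
$$\mathcal A_B(P;R)\cong\prod_i\mathcal A_{C_i}(\vec U_i;g_i^*R).$$

Given $f:X\to B$ and algebras $\vec W,V$ over $X$, let $R$ be the product of the one-member family $(f;\vec W;V)$. Corollary 1 identifies the left side with $\mathcal A_X(\vec W,f^*P;V)$, by $m=\varepsilon\circ(f^*k,1)$. The bijection (3) identifies the right side with
$$\prod_i\mathcal A_{g_i\downarrow f}(p^*\vec W,c^*\vec U_i;p^*V).$$
By (1), we have $\lambda^*R\circ(g_ic)^*k=(fp)^*k\circ\lambda^*P$. So the resulting bijection is the map (2). ∎

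#### 5.3.2 Recovering a Derivation from its Value

We take the valuation $a\mapsto N_a$, with morphisms of atoms acting by coercion. It is 2-natural, since $N_{u^*a}=u^*N_a$ and 2-cells act on $N_a$ by coercion too.

**Lemma 9.** For each formula $Q$ there are an element $r_Q\in[\![Q]\!](Q;1)$ and a homomorphism $q_Q:[\![Q]\!]\to N_Q$. They commute with reindexing, and for each coercion $e:Q\to Q'$ they satisfy
$$[\![e]\!](r_Q)=r_{Q'}\cdot e,\qquad q_{Q'}\circ[\![e]\!]=e\cdot q_Q.\tag{10}$$

*Proof.* We use induction on size. For an atom take $r=\mathsf{ax}(1)$ and $q=1$; then (10) follows from (R1). Otherwise it is enough to define $r_\varphi$ and $q_\varphi$, and to reindex them along $f$. The first half of (10) is then (7), and the second holds because $q_\varphi$ commutes with 2-cells.

Let $\varphi$ be a sum, and put
$$r_\varphi=\mathsf{case}_1\big(\lambda\cdot\iota_i(r_{c^*\Delta_i})\big).$$
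By (R1), (R2) and (R3), the maps $t\mapsto\mathsf{in}_{\tau,1}(t)$ form a homomorphism $N_{\Delta_i}\to g_i^*N_\varphi$. So there is a unique homomorphism $q_\varphi$ with
$$q_\varphi(\iota_i(s))=\mathsf{in}_{\tau,1}(q\,s).$$

Let $\varphi$ be a product, and put
$$(r_\varphi)_{u,\tau,\alpha}(s)=\mathsf{app}_{\tau,\alpha,\,qs}(r_{\tau^*Q_i}),\qquad q_\varphi(h)=\mathsf{lam}\big(q\,h_{p,c,\lambda}(r_{c^*\Delta_i})\big).$$
Both commute with reindexing, because their ingredients do. The family $r_\varphi$ commutes with renamings by (L2), and with left steps by (L5). It satisfies (8) by (L3), since $\beta\cdot r_{\tau^*Q_i}=r_{\tau'^*Q_i}\cdot\beta^*Q_i$ by (10).

The map $q_\varphi$ commutes with renamings by (R1), and with left steps by (R4). It commutes with a 2-cell $\gamma$ because $(\gamma\cdot h)_{p,c,\lambda}(r)=\check\gamma^*\big(h_{p,c,\lambda}(r)\big)$. ∎

*Proof of Theorem 2.* By Lemmas 6–8, $\mathcal A$ is a doctrine. For $\pi:\Gamma\vdash Q$, write $\bar\pi=[\![\pi]\!](r_\Gamma)$, where $r_\Gamma$ lists the elements $r_A$ for $A$ in $\Gamma$. We show by induction that $q\bar\pi$ is the class of $\pi$. This proves the theorem, in view of Proposition 2.

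By (10) and the definition of the structural operations in $\mathcal A$, we have $\overline{\pi\cdot\rho}=\bar\pi\cdot\rho$. Since $q$ commutes with renamings, we need only consider the five rules.

- If $\pi=\mathsf{ax}(e)$, then $q\bar\pi=e\cdot\mathsf{ax}(1)=\mathsf{ax}(e)$.

- If $\pi=\mathsf{in}_{\tau,\alpha}(t)$, then $\bar\pi=\alpha\cdot\iota_i(\bar t)$, so $q\bar\pi=\alpha\cdot\mathsf{in}_{\tau,1}(q\bar t)=\mathsf{in}_{\tau,\alpha}(t)$.

- If $\pi=\mathsf{lam}(s_i)$, the inverse constructed in Lemma 7 gives $\bar\pi_{p,c,\lambda}(r_{c^*\Delta_i})=\bar s_i$. So $q\bar\pi=\mathsf{lam}(q\bar s_i)=\mathsf{lam}(s_i)$.

- If $\pi=\mathsf{case}_f(s_i)$, we use $r_{f^*\varphi}=\mathsf{case}_f(\lambda\cdot\iota_i(r_{c^*\Delta_i}))$. Since $[\![\pi]\!]$ is a homomorphism,
$$\bar\pi=\mathsf{case}_f\big([\![\pi]\!]_p(p^*r_\Gamma,\lambda\cdot\iota_i(r_{c^*\Delta_i}))\big)=\mathsf{case}_f(\bar s_i),$$
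where the second equality holds because (2) sends $[\![\pi]\!]$ to the $[\![s_i]\!]$. Now apply the homomorphism $q$.

- If $\pi=\mathsf{app}_{\tau,\alpha,t}(s)$, then, using $q\bar t=t$,
$$\bar\pi=[\![s]\!]\big(r_\Gamma,(r_\varphi)_{f,\tau,\alpha}(\bar t)\big)=[\![s]\!]\big(r_\Gamma,\mathsf{app}_{\tau,\alpha,t}(r_{\tau^*Q_i})\big)=\mathsf{app}_{\tau,\alpha,t}(\bar s).$$
Again apply $q$. ∎

## 6 Free Fibrations and Applications

### 6.1 The Free Doctrine

**Theorem 3.** Let $\mathcal K$ be any small 2-category with comma objects. In both the linear and the cartesian case, the formulae and the derivations modulo $\approx$ form a doctrine $\mathcal N$, with composition given by Theorem 1. It is free on $S$: every valuation in a doctrine $D$ extends to exactly one 2-natural map of fibrations $\mathcal N\to D$ preserving the chosen sums and products.

*Proof.* By Theorem 2 and Proposition 2, interpretation in $\mathcal A$ is injective on the classes of derivations of each sequent. It takes identity derivations, substitution, renaming, coercion and reindexing to the corresponding operations of $\mathcal A$. So substitution is well defined on classes. If we let 2-cells act by $\theta^*Q\cdot\mathrm{id}$, then all the laws of a fibration hold in $\mathcal N$, because they hold in $\mathcal A$.

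For a compound $\varphi$, take $\iota_i=\mathsf{in}_{1,1}(\mathrm{id})$ or $\varepsilon_i=\mathsf{app}_{1,1,\mathrm{id}}(\mathrm{id})$. The maps (2) and (3) in $\mathcal N$ are restrictions of those in $\mathcal A$, so they are injective. The rules $\mathsf{case}$ and $\mathsf{lam}$ show that they are surjective.

By Proposition 2, interpretation in $D$ is a map of the required kind. It is the only one, because in $\mathcal N$ each rule is the operation described in Section 5.1, as we see by passing to $\mathcal A$. ∎

**Corollary 2 (Conservativity).**

1. Each $S(X)$ embeds fully and faithfully in the unary part of $\mathcal N_X$.
2. Prescribe which index sets, and which lengths of the $\Delta_i$, may occur in sums and in products. The full subfibration of $\mathcal N$ on the resulting formulae is free among fibrations with those sums and products.

*Proof.* A derivation of $a\vdash a'$ is an axiom followed by a coercion, and only (R1) applies to it. This gives the first part.

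For the second, every derivation of a sequent mentions only compounds occurring in that sequent. The same is true of every step in a chain of equations between such derivations. The construction in Theorem 1 introduces no new compounds. So the proofs of Proposition 2 and Theorem 3 apply to the fragment. ∎

### 6.2 Deciding Commutativity

A *canonical map* is an expression built from identities, coercions, the $\iota_i$ and the $\varepsilon_i$, using composition, structural operations, reindexing, and the inverses of (2) and (3). By Proposition 1, these include the monoidal closed structure, the units and counits of all the adjunctions, and the inverses of the Beck–Chevalley maps.

**Theorem 4.** Suppose that $\mathcal K$ is effectively locally finite, and that $S$ is computable and has finite values. In the linear case each set $\mathcal N_X(\Gamma;Q)$ is finite and can be computed. One can decide whether there is a canonical map $\Gamma\to Q$, and whether two canonical maps are equal in every linear doctrine under every valuation.

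*Proof.* Linear renamings preserve the total size of a sequent, and every premise of a rule has smaller total size than its conclusion. For a given conclusion there are finitely many choices of renaming, rule, $\tau$ and $\alpha$, and they can be listed. So, by induction on total size, we can list all the derivations of a sequent.

On this finite set, $\approx$ is generated by equivalences between premises and by instances of the equations at the root, each followed by a renaming. Such an instance is assembled from finitely many possible cells, renamings and derivations of smaller sequents. So $\approx$ can be computed by the same induction.

Theorem 1 effectively converts each canonical map into a derivation, which has the same value by Proposition 2. Conversely, every derivation is a canonical map. Now apply Theorem 2. ∎

**Corollary 3.** Let $\mathcal J$ be a finite 2-category, with finitely many predicate symbols typed by its objects. Given two parallel linear canonical maps over $\mathcal J^\sharp$, one can decide whether they are equal for every choice of:

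- a 2-functor $M$ from $\mathcal J$ to a 2-category with comma objects;
- a linear doctrine $D$ over that 2-category; and
- objects interpreting the predicate symbols.

The same holds for finite categories, with pullbacks in place of comma objects.

*Proof.* Take $\mathcal K=\mathcal J^\sharp$, and let $S$ be the coproduct of the representables given by the symbols. Theorem 4 applies by Lemma 2. Any $M$ and $D$ give a doctrine $D\circ M^\sharp$ over $\mathcal K$, and by the Yoneda lemma a choice of objects is a valuation. Conversely, every doctrine over $\mathcal K$ arises in this way, with $M$ the inclusion.

For categories, construct $\mathcal J^\sharp$ inside $[\mathcal J,\mathbf{Set}]^{op}$ instead, and use the fact that pushouts of finite sets are finite. ∎

## 7 An Example: The Identity of Witnesses

### 7.1 Witnesses

Let $g:C\to B$ be an action, and let $f:X\to B$ describe an outcome. The formula $E=f^*\coprod(g;\ )$, with an empty list, says that the outcome refines some result of the action. A proof of $E$ is an account of how the outcome came about, and we can now say when two accounts are the same.

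**Proposition 3.** In both logics, $\mathcal N_X(\ ;E)$ is the set of connected components of the category $\mathcal K(X,g){\downarrow}f$.

*Proof.* No left rule applies, so the derivations are the $\mathsf{in}_{\tau,\alpha}$ with $\alpha:g\tau\Rightarrow f$. These are the objects of the category. The only nontrivial equations between them are the instances of (R2), and these correspond to its morphisms. ∎

Connectedness by zigzags is also the source of undecidability in the free adjoint construction of Dawson, Paré and Pronk (2003). It gives the first part of the following theorem.

**Theorem 5.** Equality of canonical maps in all doctrines is undecidable in each of these cases:

1. in either logic, for maps mentioning only the cells of a fixed finitely presented 2-category $\mathcal J$ in which equality of cells is decidable;
2. in the cartesian case, over a fixed effectively locally finite base, with one predicate symbol.

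*Proof.* 1. By Mihailova (1958), the group $G=F_2\times F_2$ has a finitely generated subgroup $H$ with undecidable membership problem. Choose a finitely generated free group $F$ and a homomorphism $F\to G$ with image $H$.

Let $\mathcal J$ have objects $X,C,B$ and non-identity 1-cells $\tau:X\to C$, $g:C\to B$ and $f=g\tau$. Let the 2-cells $\tau\Rightarrow\tau$ form the group $F$, and the 2-cells $f\Rightarrow f$ the group $G$. Whiskering is the chosen homomorphism, and all other 2-cells are identities. By Lemma 2 and Proposition 3, the proofs of $E$ over $\mathcal J^\sharp$ are the cosets $\alpha H$. So $\mathsf{in}_{\tau,\alpha}\approx\mathsf{in}_{\tau,1}$ if and only if $\alpha\in H$.

2. Let $\mathcal K$ be the opposite of a skeleton of the category of finite sets, and take one binary predicate symbol. Intuitionistic first-order logic is sound for cartesian doctrines over $\mathcal K$ (Seely, 1983). Given a first-order sentence, let $P$ be the conjunction of its negative translation with $\exists x.\top$. Consider the two maps $P\to\top\lor\top$ given by the injections.

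If the sentence is unsatisfiable, then there is a morphism $P\to\bot$. Initial objects in cartesian closed categories are strict, so the two maps are equal.

If the sentence has a model $M$, consider the doctrine $n\mapsto\mathbf{Set}^{M^n}$, with the valuation given by $M$. There $P$ denotes a nonempty set, so the two maps differ. Since satisfiability for one binary predicate is undecidable, the result follows. ∎

### 7.2 Evaluation

White regards cut elimination as showing that the rules for the connectives give their whole meaning, provided that the base has enough limits. Theorem 3 confirms this at the level of proofs, for intuitionistic logic and for intuitionistic linear logic without exponentials, and comma objects are the only limits that it uses.

The result has two limitations. Our comma objects are the ordinary 2-categorical ones and our substitutions preserve falsity, so we make no claim about White's particular classical calculus over partial maps with weak comma objects. And the equations we characterise are those valid in every doctrine. They hold, in particular, for Kan extensions between ordinary categories, but we do not claim that those models validate no others.
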